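# The Maximal Lifetime of Balance in Neural Networks with Strong Excitation and Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacLaurin and Vilanova derived the hydrodynamic limit of an all-to-all network of $n$ excitatory and $n$ inhibitory neurons with Poisson synapses of strength $n^{-1/2}$. In this limit, excitation and inhibition cancel over bounded time intervals. We determine how strongly, and for how long, the cancellation can hold at best. Suppose that the network starts in a stable balanced state, and that its firing rates are sigmoids that saturate at least as fast as $1/|u|$ and whose saturation values satisfy a nondegeneracy condition. We prove that a small fixed imbalance appears within unit time with probability at least $\exp(-Cn^{5/4})$, and within time $\exp(Cn^{5/4})$ with high probability. An explicit network with $\tanh$ rates attains both bounds, up to the constant. For saturation of order $|u|^{-\nu}$, with $0<\nu<1$, the optimal exponent is $1+1/(3+\nu)$. Without monotonicity, the optimal exponent for the probability is $3/2$.

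## 1. Introduction

A standard explanation of irregular cortical activity is that each neuron receives large excitatory and inhibitory inputs which nearly cancel [11]. MacLaurin and Vilanova [9] studied this mechanism in an all-to-all network with independent Poisson noise at every synapse. They showed that the two populations become Gaussian as $n\to\infty$, with means determined by the requirement of balance. Their theorem holds on bounded time intervals, as long as the limit stays on a stable 'balanced manifold'. Their concentration estimate for the empirical measures is exponential in $n$.

We ask how far the assertion of balance can be strengthened. Speed $n$ is the usual speed of large deviations for $n$ weakly interacting particles [2]. However, a balanced network corrects its input errors in time $n^{-1/2}$, so it might remain balanced even during a large deviation. Overpowering the correction directly has probability of order $\exp(-Cn^{3/2})$, which suggests that $3/2$ is the best possible exponent.

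We show that this is correct for general Lipschitz rates, but wrong for nondegenerate sigmoidal ones. For the usual sigmoids the optimal exponent is $5/4$, because there is a cheaper route to imbalance with two stages. First, the inhibitory population splits into a silent group and a saturated group, about $n^{1/8}$ apart, with a small fraction of its neurons in between. This leaves the excitatory–inhibitory loop weakly damped. Second, the noise excites the loop at resonance. We also exhibit a class of networks for which there is no cheaper route.

The closest earlier works are [9] and its sequel [10], which treats nonlinear, spatially extended diffusions on bounded time intervals. Quiñinao and Touboul [8] conjecture that strongly coupled networks collapse onto a balanced regime, and prove a result of this kind for a one-dimensional mean-field equation. Erny, Löcherbach and Loukianova [3] study Hawkes processes with $n^{-1/2}$ scaling. We know of no earlier lower bound on the probability of imbalance in this model, and no earlier upper bound at a speed faster than $n$.

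Our tools are classical: a change of intensities [1], the entropy inequality [5], and Lyapunov functions with a small cross term, as in hypocoercivity [12]. The picture of escape through the slow growth of energy in a weakly damped oscillator goes back to Kramers [6]. The proofs do not use the results of [9].

## 2. Model Outline

For $\alpha\in\{e,i\}$, let $u_{\alpha,t}=(u^j_{\alpha,t})_{j\le n}$ be the states of population $\alpha$. Write $\langle z\rangle=n^{-1}\sum_jz^j$ for $z\in\mathbb R^n$. Functions act on vectors coordinatewise, and scalars are identified with constant vectors. The model of [9] is

$$du^j_{\alpha,t}=-\tau_\alpha^{-1}u^j_{\alpha,t}\,dt+n^{-1/2}\big(C_{\alpha e}\,dN^j_{\alpha e}-C_{\alpha i}\,dN^j_{\alpha i}\big).$$

Here $N^j_{\alpha\beta}$ counts the spikes that neuron $(\alpha,j)$ receives from population $\beta$. Its intensity is $nQ_{\alpha\beta}(t-)$, where $Q_{\alpha\beta}(t)=\langle f_{\alpha\beta}(u_{\beta,t})\rangle$. Distinct counting processes have no common jumps.

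Put $r_{\alpha\beta}=C_{\alpha\beta}f_{\alpha\beta}$ and $\mathbf r_\beta=(r_{e\beta},r_{i\beta})$. The *imbalance* and the *lifetime of balance* are

$$F^n(t)=(F^n_e,F^n_i)=\langle\mathbf r_e(u_{e,t})\rangle-\langle\mathbf r_i(u_{i,t})\rangle,\qquad \theta_n=\theta_n(\epsilon)=\inf\{t\ge0:|F^n(t)|\ge\epsilon\}.$$

Compensating the jumps gives

$$du^j_\alpha=\big(-\tau_\alpha^{-1}u^j_\alpha+\sqrt nF^n_\alpha\big)dt+dW^j_\alpha. \tag{2.1}$$

The $W^j_\alpha$ are orthogonal martingales with jumps of size $O(n^{-1/2})$. Their predictable quadratic variations grow at rate $\Sigma^n_\alpha=\sum_\beta C_{\alpha\beta}^2Q_{\alpha\beta}$.

### 2.1. Notation

The constants $c,C>0$ never depend on $n$ and may change from line to line. The empirical variance and the spread are

$$\hat K^n_\alpha(t)=\big\langle(u_{\alpha,t}-\langle u_{\alpha,t}\rangle)^2\big\rangle,\qquad \operatorname{sp}(z)=\big\langle|z-\langle z\rangle|\big\rangle.$$

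Given $\nu\in[0,1]$, put

$$\gamma=1+\frac1{3+\nu},\qquad L=n^{1/(6+2\nu)},\qquad\Lambda=L^{(1+\nu)/2}.$$

We will often use the relations

$$\sqrt n=L^2\Lambda^2,\qquad n^\gamma=nL^2,\qquad\sqrt L\le\Lambda\le L,\qquad n^{1/8}\le L\le n^{1/6}.$$

## 3. Assumptions

The first two hypotheses hold throughout. They are those of [9], together with strictly positive couplings and a mild bound on the initial states.

**Hypothesis 3.1.** The constants $\tau_\alpha$ and $C_{\alpha\beta}$ are positive. Each $f_{\alpha\beta}$ is Lipschitz, bounded and strictly positive.

For $v\in\mathbb R^2$, $K\in(0,\infty)^2$ and a standard normal variable $\mathcal N$, let

$$F(v,K)=\mathbb E\big[\mathbf r_e(v_e+\sqrt{K_e}\,\mathcal N)-\mathbf r_i(v_i+\sqrt{K_i}\,\mathcal N)\big].$$

The balanced manifold $\mathcal U$ is the set on which $F=0$ and both eigenvalues of $J_v=\partial_vF$ have negative real part.

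**Hypothesis 3.2.** The initial states are deterministic, and $|u^j_{\alpha,0}|\le\log n$ for large $n$. Their empirical measures converge weakly to Gaussian laws with means $m=(m_e,m_i)$ and variances $V=(V_e,V_i)$, where $(m,V)\in\mathcal U$.

The lower bound concerns sigmoidal rates.

**Hypothesis 3.3** (sigmoids, with exponent $\nu\in[0,1]$).

(a) Each $f_{\alpha\beta}$ is nondecreasing.

(b) $|f_{\alpha i}(\pm z)-f_{\alpha i}(\pm\infty)|\le Cz^{-\nu}$ for $z\ge1$ and $\alpha\in\{e,i\}$.

(c) Neither $\mathbf r_e(-\infty)$ nor $\mathbf r_e(+\infty)$ lies on the segment $\mathcal S\subset\mathbb R^2$ joining $\mathbf r_i(-\infty)$ to $\mathbf r_i(+\infty)$.

Condition (b) is automatic for $\nu=0$. It holds with $\nu=1$ for sigmoids built from $\tanh$, $\operatorname{erf}$ or $\arctan$. Condition (c) says that two given points in the plane avoid a given segment.

The upper bound concerns networks whose excitatory population receives constant excitation. Diffusive networks with this feature are simulated in [10, Section 4].

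**Hypothesis 3.4** (loop networks, with exponent $\nu\in(0,1]$). There are constants $A,B,\chi>0$ such that

$$r_{ee}=A,\qquad r_{ei}=A+\phi_i,\qquad r_{ie}=B+\phi_e,\qquad r_{ii}=B+\chi\phi_i,$$

where $\phi_e,\phi_i$ are nondecreasing and $\phi_\alpha(-\infty)<0<\phi_\alpha(+\infty)$. If $\nu<1$, we also require that $\phi_\alpha'(z)\ge c(1+|z|)^{-1-\nu}$ almost everywhere.

Loop networks automatically satisfy Hypothesis 3.3(a) and (c).

## 4. Results

Our first theorem limits every possible improvement of the balance assertion in [9] for sigmoidal networks.

**Theorem 4.1.** *Assume Hypothesis 3.3. There is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and $T>0$, there is a constant $C$ with*

$$\mathbb P(\theta_n\le T)\ge\exp(-Cn^\gamma)\quad\text{for large }n,\qquad\lim_{n\to\infty}\mathbb P\big(\theta_n\le\exp(Cn^\gamma)\big)=1.$$

Loop networks reach this limit.

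**Theorem 4.2.** *Assume Hypothesis 3.4. For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and all $t\ge0$,*

$$\mathbb P(\theta_n\le t)\le(1+t)\exp(-cn^\gamma).$$

When both theorems apply, we also learn something about how balance is lost.

**Corollary 4.3.** *Assume Hypotheses 3.3 and 3.4 with the same $\nu\in(0,1]$. Fix $\epsilon\in(0,\epsilon_0]$ and $T>0$. There are $c,C>0$ such that:*

*(i) $cn^\gamma\le-\log\mathbb P(\theta_n\le T)\le Cn^\gamma$ for large $n$;*

*(ii) $\mathbb P(cn^\gamma\le\log\theta_n\le Cn^\gamma)\to1$;*

*(iii) $\mathbb P\big(\sup_{t<\theta_n}\max_\alpha\hat K^n_\alpha(t)\ge cn^{\gamma-1}\ \big|\ \theta_n\le T\big)\to1$.*

Section 6 gives such a network for each $\nu\in(0,1]$. For $\nu=1$, part (iii) says that a variance grows to order $n^{1/4}$ while the network is still balanced.

Finally, the exponent changes if the rates need not be monotone.

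**Theorem 4.4.** *(i) Under Hypotheses 3.1 and 3.2 alone, there are $\epsilon,C>0$ such that, for every $T>0$ and large $n$,*

$$\mathbb P(\theta_n(\epsilon)\le T)\ge\exp(-Cn^{3/2}).$$

*(ii) Take $C_{\alpha\beta}=1$, $f_{ee}=2-\tanh$, $f_{ii}=2+\tanh$ and $f_{ei}=f_{ie}=2$. For all $\epsilon,T>0$ there is $c>0$ such that $\mathbb P(\theta_n\le T)\le\exp(-cn^{3/2})$ for large $n$.*

## 5. Proof Overview

The exponent comes from two competing costs, measured on the scale of $-\log\mathbb P$. Opening a gap of width $L$ in the inhibitory population costs $nL^2$. The inhibitory gain inside the gap can be made of order $\Lambda^{-2}$, and the loop is then damped at rate $\sqrt n/\Lambda^2$. Overcoming this damping costs $n^{3/2}/\Lambda^2$. The two costs agree when $\sqrt n=L^2\Lambda^2$.

Following [9], we write $u_\alpha=v_\alpha+x_\alpha$, with $v_\alpha$ scalar and

$$\dot v_\alpha=-\tau_\alpha^{-1}v_\alpha+\sqrt nF^n_\alpha,\qquad dx^j_\alpha=-\tau_\alpha^{-1}x^j_\alpha\,dt+dW^j_\alpha,\qquad v_\alpha(0)=0. \tag{5.1}$$

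Since $F^n$ is bounded, there is a constant $C_*$ such that $|v_\alpha|\le C_*\sqrt n$ at all times. Tail bounds for $x$ are in the Appendix.

The lower bound is uniform over a large set of initial states.

**Proposition 5.1.** *Assume Hypothesis 3.3. There is $\epsilon_0>0$ such that, for each $T>0$, there is a constant $C$ with the following property for large $n$. Restart the network from any state $u_\alpha=v_\alpha+x_\alpha$ with $|v_\alpha|\le C_*\sqrt n$ and $\max_j|x^j_\alpha|\le L$. Then $\mathbb P(\theta_n(\epsilon_0)\le T)\ge\exp(-CnL^2)$.*

The upper bound says that a loop network with small spread is very unlikely to lose balance.

**Proposition 5.2.** *Assume Hypothesis 3.4 and fix $\epsilon>0$. There are $c_1,c_2>0$ such that the following holds for each $\zeta\in(0,1]$, large $n$ and all $t\ge0$. Put $\Delta=c_2\zeta/L^2$. With probability at least $1-(1+t)\exp(-c_1n^\gamma/\zeta)$, either $\theta_n>t$, or*

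$$\max_\alpha\operatorname{sp}(u_{\alpha,s})>\zeta L\quad\text{for some }s\in\Delta\mathbb Z\cap[0,t]\text{ with }s<\theta_n.$$

We first deduce the main results.

*Proof of Theorem 4.1.* Since $\theta_n(\epsilon)$ is nondecreasing in $\epsilon$, we may take $\epsilon=\epsilon_0$. The first assertion follows from Proposition 5.1.

Let $\pi_n$ be the bound in that proposition for $T=1/2$. By Lemma 8.1(a), $\max_{\alpha,j}|x^j_{\alpha,l}|\le L$ with probability $1-o(1)$, uniformly in the integer $l$. The Markov property gives

$$1\ge\sum_{l=0}^{N-1}\mathbb P(l\le\theta_n<l+1)\ge N\pi_n\big(\mathbb P(\theta_n\ge N)-o(1)\big).$$

Take $N=\lceil\pi_n^{-2}\rceil$. ∎

*Proof of Theorem 4.2.* Take $\zeta=1$ in Proposition 5.2. We have $\operatorname{sp}(u_\alpha)\le2\langle|x_\alpha|\rangle$. By Lemma 8.1(b), the spread exceeds $L$ at any given time with probability at most $\exp(-cnL^2)$. Sum over the at most $1+t/\Delta$ grid points. ∎

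*Proof of Corollary 4.3.* Parts (i) and (ii) follow from the two theorems. For (iii), note that $\operatorname{sp}(u_\alpha)^2\le\hat K^n_\alpha$. Proposition 5.2 and Theorem 4.1 therefore give

$$\mathbb P\Big(\sup_{t<\theta_n}\max_\alpha\hat K^n_\alpha(t)\le\zeta^2L^2\ \Big|\ \theta_n\le T\Big)\le(1+T)\exp\big((C-c_1/\zeta)n^\gamma\big).$$

Choose $\zeta<c_1/C$. ∎

### 5.1. Proofs

We begin with the cost of adding a drift to each neuron.

**Lemma 5.3.** *For each $\sigma>0$ there is $c_\sigma>0$ with the following property. Let $h^j_\alpha$ be predictable processes such that $|h^j_\alpha|\le c_\sigma\sqrt n$, and $h^j_\alpha(t)=0$ whenever $\Sigma^n_\alpha(t-)<\sigma$. Suppose that $\sum_{\alpha,j}\int_0^T(h^j_\alpha)^2dt\le\mathcal B$ on every path. Then there is a probability measure $\tilde{\mathbb P}$ under which, on $[0,T]$,*

$$du^j_\alpha=\big(-\tau_\alpha^{-1}u^j_\alpha+\sqrt nF^n_\alpha+h^j_\alpha\big)dt+d\tilde W^j_\alpha.$$

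*The $\tilde W^j_\alpha$ are $\tilde{\mathbb P}$-martingales with jumps $O(n^{-1/2})$ and predictable quadratic variation of bounded rate. For events $E$ determined by time $T$,*

$$\tilde{\mathbb P}(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\mathcal B/\sigma}.$$

*Proof.* By Girsanov's theorem for point processes [1], we may multiply the intensities of $N^j_{\alpha e}$ and $N^j_{\alpha i}$ by

$$1+\frac{C_{\alpha e}h^j_\alpha}{\sqrt n\,\Sigma^n_\alpha}\qquad\text{and}\qquad1-\frac{C_{\alpha i}h^j_\alpha}{\sqrt n\,\Sigma^n_\alpha}$$

respectively. These factors lie in $[\frac12,\frac32]$ if $c_\sigma$ is small, and they add the drift $h^j_\alpha$.

Since $y\log y-y+1\le(y-1)^2$, the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most

$$\tilde{\mathbb E}\sum_{\alpha,j}\int_0^T\frac{(h^j_\alpha)^2}{\Sigma^n_\alpha}\,dt\le\frac{\mathcal B}{\sigma}.$$

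By the entropy inequality [5, Appendix 1], it is at least $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))-\log2$. ∎

**Proof of Proposition 5.1.** We construct drifts of total cost $O(nL^2)$ that force an imbalance. We write $\epsilon$ for $\epsilon_0$, and decrease it finitely many times in a way that depends only on the network.

*Step 1: balance keeps the noise alive.* There is $\sigma>0$ such that, for small $\epsilon$, the bound $|F^n|\le\epsilon$ implies $\min_\alpha\Sigma^n_\alpha\ge\sigma$.

Otherwise there would be a sequence of states with $F^n\to0$ and $\Sigma^n_\alpha\to0$ for some $\alpha$. Since $f_{\alpha e}$ and $f_{\alpha i}$ are positive and nondecreasing, both empirical measures would escape to $-\infty$. Then $\mathbf r_e(-\infty)=\mathbf r_i(-\infty)$, contrary to Hypothesis 3.3(c). Thus Lemma 5.3 applies to drifts that are switched off after $\theta_n$.

*Step 2: the target profiles.* We choose probability densities $\rho_e,\rho_i$ and write

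$$g_{\alpha\beta}(w)=\int r_{\alpha\beta}(w+y)\rho_\beta(y)\,dy,\qquad\mathbf g_\beta=(g_{e\beta},g_{i\beta}).$$

Let $d_0>0$ be the smaller of the distances from $\mathbf r_e(\pm\infty)$ to $\mathcal S$. Choose $R_0$ so that $r_{\alpha e}(R_0)>r_{\alpha e}(-R_0)$ whenever $r_{\alpha e}$ is nonconstant. Let $\rho_e$ be uniform on $[-R,R]$, and put $I=[-(R-R_0),R-R_0]$. For a sufficiently large constant $R$,

$$\operatorname{dist}(\mathbf g_e(w),\mathcal S)\ge d_0/2\ \text{ off }I,\qquad g_{\alpha e}'\ge c\ \text{ on }I\text{ if }r_{\alpha e}\text{ is nonconstant}. \tag{5.2}$$

Indeed, as $R\to\infty$, $\mathbf g_e$ approaches $\mathbf r_e(\pm\infty)$ uniformly on the two components of the complement of $I$. Moreover, $g'_{\alpha e}(w)=(r_{\alpha e}(w+R)-r_{\alpha e}(w-R))/2R$.

For the inhibitory population, put $\mu=\mu_0L^{-\nu}$ and

$$\rho_i=\frac{\mu}{2L}\mathbf 1_{[-L,L]}+\frac{1-\mu}{L}\Big((1-\xi)\mathbf 1_{[-2L,-L]}+\xi\mathbf 1_{[L,2L]}\Big).$$

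If $r_{ee}$ is nonconstant, take $\mu_0=\xi=1/2$.

Suppose instead that $r_{ee}\equiv A$. Because $\mathcal U$ is nonempty and $J_v$ is invertible there, $r_{ei}$ is nonconstant and has a Gaussian average equal to $A$. Hence $r_{ei}(-\infty)<A<r_{ei}(+\infty)$. Fix $\mu_0>0$ small. For large $n$, the intermediate value theorem then gives $\xi\in[0,1]$ such that $g_{ei}(0)=A$.

In both cases $\rho_i\le1/L$, and consequently

$$0\le g'_{\alpha i}\le C/L,\qquad\sup_w\operatorname{dist}(\mathbf g_i(w),\mathcal S)\to0. \tag{5.3}$$

For the second claim, discard the values of $y$ with $|w+y|\le\sqrt L$, whose mass is $O(L^{-1/2})$. At all other values, $\mathbf r_i(w+y)$ is close to an endpoint of $\mathcal S$.

Now let $|w|\le L/2$. The central part of $\rho_i$ contributes $\mu(r_{\alpha i}(w+L)-r_{\alpha i}(w-L))/2L$ to $g'_{\alpha i}(w)$. By Hypothesis 3.3(b), the outer parts contribute $O(L^{-1-\nu})$. So, when $r_{ee}$ is constant,

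$$c\Lambda^{-2}\le g'_{ei}(w)\le C\Lambda^{-2},\qquad0\le g'_{ii}(w)\le C\Lambda^{-2}\qquad(|w|\le L/2). \tag{5.4}$$

*Step 3: imposing the profiles.* Set

$$t_1=T/2,\quad t_2=t_1+L^{-3/2},\quad t_3=t_1+3L^{-3/2},\quad\lambda=L^{7/4},\quad\delta_n=L^{-5/3}.$$

Let $y^j_\alpha(t)$ move linearly from the initial value of $x^j_\alpha$ to the $(j-\frac12)/n$ quantile of $\rho_\alpha$ during $[0,t_1]$, and stay constant afterwards.

Put $k_i=0$. Let $k_e=k$ be a predictable scalar control, specified below, which is supported in $[t_2,t_3]$ and satisfies

$$|k|=o(\sqrt n),\qquad\int k^2dt\le CL^2\quad\text{on every path}. \tag{5.5}$$

Define $w_\alpha$, starting from the initial value of $v_\alpha$, and $z_\alpha$ by

$$\dot w_\alpha=-\tau_\alpha^{-1}w_\alpha+\sqrt nF^n_\alpha+k_\alpha,\qquad z^j_\alpha=u^j_\alpha-w_\alpha-y^j_\alpha.$$

Up to time $\theta_n$, apply the drift

$$h^j_\alpha=k_\alpha+\dot y^j_\alpha+\tau_\alpha^{-1}y^j_\alpha-\lambda\operatorname{sign}(z^j_\alpha(t-))\mathbf 1_{[t_1,t_3]}.$$

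It is $o(\sqrt n)$, and its cost is at most $Cn(L^2+\lambda^2L^{-3/2})=O(nL^2)$.

Let $\mathcal G$ be the event that, for all $\alpha$, $j$ and $0\le s\le t\le T$,

$$|\tilde W^j_\alpha(t)|\le\log n,\qquad|\tilde W^j_\alpha(t)-\tilde W^j_\alpha(s)|\le\tfrac12\delta_n+\tfrac12\lambda(t-s).$$

Lemma 8.2 gives $\tilde{\mathbb P}(\mathcal G)\to1$. By Lemma 5.3, it suffices to show that $\mathcal G\cap\{\theta_n>T\}$ is empty for large $n$. Consider a path in this set.

Dropping indices, we have $z_0=0$ and

$$dz=-\tau^{-1}z\,dt-\lambda\operatorname{sign}(z)\mathbf 1_{[t_1,t_3]}\,dt+d\tilde W.$$

By (8.2), $|z_{t_1}|\le2\log n$. Suppose that $z_t>0$ for some $t\in[t_2,t_3]$. Then $z$ cannot be positive throughout $[t_1,t]$, because $\lambda(t_2-t_1)=L^{1/4}\gg\log n$. Integrating from $s=\sup\{s'\in[t_1,t]:z_{s'}\le0\}$ gives $z_t\le Cn^{-1/2}+\delta_n/2\le\delta_n$. By symmetry, $|z|\le\delta_n$ on $[t_2,t_3]$.

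Averaging a bounded monotone function over the quantiles gives its integral up to $O(1/n)$. Monotonicity and (5.3) therefore imply that, on $[t_2,t_3]$,

$$\langle r_{\alpha e}(u_e)\rangle=g_{\alpha e}(w_e)+O(\delta_n),\qquad\langle r_{\alpha i}(u_i)\rangle=g_{\alpha i}(w_i)+O(\delta_n/L). \tag{5.6}$$

Take $\epsilon\le d_0/4$. Since $|F^n|<\epsilon$, equations (5.2), (5.3) and (5.6) force

$$w_e(t)\in I\qquad(t_2\le t\le t_3). \tag{5.7}$$

*Step 4: nonconstant $r_{ee}$.* Let $\Xi=g_{ee}(w_e)-g_{ei}(w_i)$, so that $\Xi=F^n_e+O(\delta_n)$. We have $|\dot w_i|\le C\sqrt n$ and $g'_{ei}\le C/L$, and (5.7) gives $g'_{ee}(w_e)\ge c_3>0$. Hence

$$\dot\Xi=g'_{ee}(w_e)\big(\sqrt n(\Xi+e_0)+k\big),\qquad|e_0|\le C_3/L.$$

Suppose that $\Xi(t_2)\ge0$; otherwise reverse all signs. Take $k=2C_3\sqrt n/L$ for a time $2/(c_3\sqrt n)$ after $t_2$, and $k=0$ afterwards. Then $\int k^2dt=O(\Lambda^2)$, so (5.5) holds.

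This pulse raises $\Xi$ to at least $2C_3/L$. Afterwards, $\Xi-C_3/L$ grows exponentially at rate at least $c_3\sqrt n$. Since $\sqrt n(t_3-t_2)\ge L^{3/2}$, this contradicts the boundedness of $\Xi$.

*Step 5: constant $r_{ee}$, reduction to an oscillator.* The segment $\mathcal S$ contains exactly one point $(A,B)$ with first coordinate $A$. By (5.3), $\mathbf g_i(0)\to(A,B)$.

If $B\notin[r_{ie}(-\infty),r_{ie}(+\infty)]$, then the range of $\mathbf g_e$ is at a positive distance from $\mathcal S$. With $k=0$ and $\epsilon$ small, (5.3) and (5.6) already give a contradiction.

Otherwise, Hypothesis 3.3(c) places $B$ in the interior of this interval. In particular, $r_{ie}$ is nonconstant. For large $n$ there is $w^*$ with $\mathbf g_e(w^*)=\mathbf g_i(0)$, and $w^*\in I$ by (5.2) and (5.3). Rescale by setting

$$s=L^2\Lambda(t-t_2),\qquad X=w_e-w^*,\qquad Y=w_i/\Lambda,\qquad\kappa=k/(L^2\Lambda).$$

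Then $s$ ranges over $[0,2s_*]$, where $s_*=\Lambda\sqrt L$. Define

$$P_1(X)=g_{ie}(w^*+X)-g_{ie}(w^*),\quad P_2(Y)=\Lambda\big(g_{ei}(\Lambda Y)-A\big),\quad P_3(Y)=\Lambda\big(g_{ii}(\Lambda Y)-g_{ii}(0)\big).$$

These functions are nondecreasing and vanish at zero. For $w^*+X\in I$ and $|Y|\le1/2$, (5.2) and (5.4) give constants such that

$$c_4\le P_1',P_2'\le C_4,\qquad0\le P_3'\le C_4.$$

As $r_{ee}$ is constant, the only error in $F^n_e$ is the second error in (5.6). Differentiating with respect to $s$, we obtain

$$X'=-P_2(Y)+\kappa+O(\delta_n),\qquad Y'=F^n_i-\frac{Y}{\tau_iL^2\Lambda}. \tag{5.8}$$

When $|Y|\le1/2$, the second equation becomes

$$Y'=P_1(X)-\Lambda^{-1}P_3(Y)+O(\delta_n). \tag{5.9}$$

Our control will satisfy $|\kappa|\le C\Lambda^{-1/2}$ and $\int\kappa^2ds\le C/\Lambda$ on every path. These bounds imply (5.5).

We claim that $|Y|\le1/2$ on $[0,s_*]$. Suppose that $Y(s_0)>1/2$. By (5.8), $Y'\ge-2\epsilon$ whenever $Y\le1/2$. Thus $Y\ge1/4$ for a further time $1/(8\epsilon)$, during which $X'\le-c_4/8$. If $\epsilon<c_4/(128R)$, this contradicts (5.7). The negative case is symmetric. In particular, $Z=(X,Y)$ is bounded on $[0,s_*]$.

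*Step 6: resonant pumping.* First take $\kappa=(C_4+4)\Lambda^{-1/2}$ until the time

$$s_1=1\wedge\inf\{s\ge0:|Z(s)|\ge\Lambda^{-1/2}\}.$$

Before $s_1$, (5.8) gives $X'\ge3\Lambda^{-1/2}$. Therefore $s_1<1$ and $|Z(s_1)|\ge\Lambda^{-1/2}$.

From $s_1$ to $s_*$, take $\kappa=b_2X/\Lambda$, where

$$b_1=(C_4^2+2)/c_4,\qquad b_2=(b_1C_4+2)/c_4.$$

Switch the control off permanently if $|X|$ exceeds $2R$, or if $\int_{s_1}^s\kappa^2$ reaches $b_3/\Lambda$. The constant $b_3$ is chosen below. These rules give the required bounds on every path. On our path, (5.7) excludes the first rule.

Define

$$\mathcal E=\int_0^XP_1+\int_0^YP_2-\frac{b_1}{\Lambda}XY.$$

For large $n$, $\mathcal E$ is bounded above and below by constant multiples of $|Z|^2$. While the feedback is on, (5.8) and (5.9) give

$$\Big(\int_0^XP_1+\int_0^YP_2\Big)'\ge\frac{c_4b_2X^2-C_4^2Y^2}{\Lambda}-C\delta_n|Z|,$$

$$(XY)'\le C_4X^2-c_4Y^2+C\Lambda^{-1}|Z|^2+C\delta_n|Z|.$$

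It follows that

$$\mathcal E'\ge(2-o(1))\Lambda^{-1}|Z|^2-C\delta_n|Z|.$$

We have $\mathcal E(s_1)\ge c/\Lambda$ and $\delta_n\Lambda^{3/2}\le L^{-1/6}\to0$. So, as long as $\mathcal E\ge\mathcal E(s_1)/2$, the last term is negligible and

$$\mathcal E'\ge\Lambda^{-1}|Z|^2\ge c\Lambda^{-1}\mathcal E. \tag{5.10}$$

Thus $\mathcal E$ increases, and (5.10) holds for as long as the feedback is on. Integrating it gives $\int_{s_1}^s\kappa^2\le b_2^2\mathcal E(s)/\Lambda$. Since $Z$ is bounded, a large constant $b_3$ excludes the second rule as well.

Finally, (5.10) yields $\mathcal E(s_*)\ge c\Lambda^{-1}\exp(c\sqrt L)\to\infty$. This contradicts the boundedness of $Z$. ∎

We turn to loop networks. Let $b$ bound the Lipschitz constants of $\phi_e,\phi_i$, and let $\omega$ bound their oscillations. Put $\Phi_\alpha(y)=\int_0^y\phi_\alpha$, which is convex and coercive. For $z\in\mathbb R^n$, define

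$$G_\alpha(z)=\langle\Phi_\alpha(z)\rangle-\min_{s\in\mathbb R}\langle\Phi_\alpha(z-s)\rangle\ge0.$$

Let $s_\alpha(z)$ be the smallest minimizer, and put $D_\alpha(z)=\phi_\alpha(z)-\phi_\alpha(z-s_\alpha(z))$. The minimizer can be very sensitive to $z$ when the population has a gap. The next lemma shows that $G_\alpha$ is nevertheless regular. We drop the index $\alpha$.

**Lemma 5.4.** *Assume Hypothesis 3.4. Let $y,z\in\mathbb R^n$ and $w\in\mathbb R$.*

*(a) $|G(z+y)-G(z)-\langle D(z)y\rangle|\le\frac b2\langle y^2\rangle$. Moreover, $\langle D(z)\rangle=\langle\phi(z)\rangle$ and $|G(z+y)-G(z)|\le\omega\langle|y|\rangle$.*

*(b) $\langle\phi(z)\rangle^2\le2bG(z)$ and $G(z)-G(z-w)\le w\langle\phi(z)\rangle$.*

*(c) There is a constant $C_1$ such that, if $\ell\ge1$ and $\operatorname{sp}(z)\le\ell$, then the set $\{w:G(w+z)\le1\}$ lies within $C_1\ell$ of $-\langle z\rangle$ and has diameter at most $C_1\ell^{(1+\nu)/2}$.*

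*Proof.* (a) Write $s=s(z)$, so that $\langle\phi(z-s)\rangle=0$. By convexity, for every $s'\in\mathbb R$,

$$\langle\Phi(z+y-s')\rangle\ge\langle\Phi(z-s)\rangle+\langle\phi(z-s)y\rangle.$$

For $s'=s$, the difference between the two sides is at most $\frac b2\langle y^2\rangle$. Thus each of the two terms defining $G$ has a first-order expansion with remainder in $[0,\frac b2\langle y^2\rangle]$. Subtracting gives the first claim. The Lipschitz bound follows from $|D^j|\le\omega$.

(b) Apply (a) with the constant vector $y=-\langle\phi(z)\rangle/b$, and use $G\ge0$. The second inequality holds because $w\mapsto G(z+w)$ is convex, with derivative $\langle\phi(z+w)\rangle$.

(c) We may assume that $\langle z\rangle=0$. By Markov's inequality and the signs of $\phi(\pm\infty)$, we have $\pm\langle\phi(z\pm w)\rangle\ge c$ for $w\ge C\ell$. Since $G\ge0$, the sublevel set lies in $[-C'\ell,C'\ell]$. This proves the claim for $\nu=1$.

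If $\nu<1$, note that at least half of the coordinates satisfy $|z^j|\le2\ell$. The second derivative of $w\mapsto G(w+z)$ is therefore at least $c\ell^{-1-\nu}$ almost everywhere on $[-C'\ell,C'\ell]$. The diameter bound follows. ∎

**Proof of Proposition 5.2.** Put

$$p=\langle\phi_e(u_e)\rangle,\qquad q=\langle\phi_i(u_i)\rangle,\qquad H=G_e(u_e)+G_i(u_i).$$

Then $F^n=(-q,\,p-\chi q)$. By Lemma 5.4(b), there is $H_*\in(0,1]$ such that $H\le H_*$ implies $|F^n|<\epsilon$.

Hypothesis 3.2 gives $p(0),q(0)\to0$. By tightness, the minimizers $s_\alpha(u_{\alpha,0})$ are bounded. Lemma 5.4(b), with $w=s_\alpha(u_{\alpha,0})$, then shows that $H_0\to0$.

*Step 1: dissipation.* We apply Lemma 5.4(a) along (2.1). The strong drift contributes

$$\sqrt n\,(pF^n_e+qF^n_i)=-\chi\sqrt n\,q^2.$$

Each jump leaves a remainder of at most $Cn^{-2}$, and the total jump intensity is at most $Cn^2$. Hence

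$$dH\le\big(-\chi\sqrt n\,q^2+C\langle|u_e|\rangle+C\langle|u_i|\rangle+C\big)dt+dM. \tag{5.11}$$

Here $M$ is the sum of the martingales $\int\langle D_\alpha(u_{\alpha,t-})\,dW_\alpha\rangle$ and $Cn^{-2}$ times the compensated total spike count. Its jumps are $O(n^{-3/2})$, and its predictable quadratic variation grows at rate $O(1/n)$.

*Step 2: good windows.* Put $\delta=H_*/(12\omega+28)$ and $C_2=2C_1$. Choose $a>0$, independently of $\zeta$, so that

$$aC_2^2\le\delta,\qquad a(2+\chi)^2C_2^2\le4\chi\delta.$$

Set

$$\Lambda_*=\sqrt\zeta\,\Lambda,\qquad\beta_*=\sqrt n/\Lambda_*^2=L^2/\zeta,\qquad\Delta=\frac{\log2}{a\beta_*}.$$

Call a window $[t_0,t_0+\Delta]$ *good* if, for both $\alpha$ and all $t$ in the window,

$$\langle|x_{\alpha,t_0}|\rangle\le L^{3/2},\qquad\langle|W_{\alpha,t}-W_{\alpha,t_0}|\rangle\le\delta,\qquad|M_t-M_{t_0}|\le\delta.$$

By Lemma 8.1 and (8.1), a given window fails to be good with probability at most

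$$2^{n+3}\big(e^{-cnL^3}+e^{-cn\delta^2/\Delta}\big)\le\exp(-2c_1n^\gamma/\zeta)$$

for large $n$, where $c_1$ does not depend on $\zeta$.

*Step 3: contraction.* Suppose that a window is good, that $H_{t_0}\le H_*/2$, and that $\max_\alpha\operatorname{sp}(u_{\alpha,t_0})\le\zeta L$. We claim that $H<H_*$ throughout the window and that $H_{t_0+\Delta}\le H_*/2$.

By (8.2) and $L^{3/2}\Delta\to0$, we have $\langle|x_{\alpha,t}-x_{\alpha,t_0}|\rangle\le3\delta$ in the window. In particular, $\operatorname{sp}(x_{\alpha,t})\le2\zeta L$.

Choose $v^0_\alpha$ with $G_\alpha(v^0_\alpha+x_{\alpha,t_0})=0$, and put $w_\alpha=v_\alpha-v^0_\alpha$. Lemma 5.4(a) gives

$$G_\alpha(v^0_\alpha+x_{\alpha,t})\le3\omega\delta\le1.$$

Work up to the first time in the window at which $H\ge H_*$, if there is one. Before that time, the three numbers $v_\alpha$, $v_\alpha^0$ and $v_\alpha-s_\alpha(u_\alpha)$ belong to the sublevel set in Lemma 5.4(c), taken with $z=x_{\alpha,t}$. That set has diameter at most $C_2\Lambda_*$. Parts (b) and (c) of the lemma therefore give

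$$|w_\alpha|\le C_2\Lambda_*,\qquad|v_\alpha|+\langle|u_\alpha|\rangle\le CL^{3/2},$$

$$pw_e\ge G_e(u_e)-3\omega\delta,\qquad G_i(u_i)\le C_2\Lambda_*|q|.$$

Using (5.1), we find

$$\begin{aligned}\frac d{dt}(w_ew_i)&\ge\sqrt n\big(pw_e-qw_i-\chi qw_e\big)-CL^{3/2}\Lambda_*\\&\ge\sqrt n\big(H-3\omega\delta-(2+\chi)C_2\Lambda_*|q|\big)-CL^{3/2}\Lambda_*.\end{aligned}$$

Let $E=H-a\Lambda_*^{-2}w_ew_i$. Then $|E-H|\le\delta$. Combining the last display with (5.11) gives

$$dE\le\beta_*\Big(-\chi\Lambda_*^2q^2+a(2+\chi)C_2\Lambda_*|q|-aH+3a\omega\delta\Big)dt+CL^{3/2}dt+dM.$$

By the choice of $a$, the two terms involving $q$ sum to at most $a\delta$. Also $CL^{3/2}\le a\beta_*\delta$ for large $n$. Consequently,

$$dE\le a\beta_*\big(-E+(3\omega+3)\delta\big)dt+dM.$$

Integrating as in (8.2), we obtain

$$H_t\le e^{-a\beta_*(t-t_0)}H_{t_0}+(3\omega+7)\delta=e^{-a\beta_*(t-t_0)}H_{t_0}+H_*/4.$$

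Because $w_\alpha$ is continuous, this bound also holds at the stopping time itself. Its right side is at most $3H_*/4$, so the stopping time does not occur. At $t_0+\Delta$ the right side is at most $H_*/2$. This proves the claim.

Finally, at most $1+t/\Delta$ consecutive windows cover $[0,t]$. All of them are good with probability at least $1-(1+t)\exp(-c_1n^\gamma/\zeta)$. Applying the claim inductively, until the spread first exceeds $\zeta L$ at a grid point, proves the proposition. ∎

**Proof of Theorem 4.4.** (i) Since $J_v(m,V)$ is invertible, there is $s_0\in(0,1)$ such that $F_0:=F(m_e+s_0,m_i,V)\ne0$.

Shift all the initial excitatory states by $s\in[0,1]$. The resulting values of $\Sigma^n_\alpha$ converge uniformly in $s$, and their limits are bounded below by some $2\sigma>0$. Put

$$c_*=c_\sigma/2,\qquad t_*=\frac{s_0}{c_*\sqrt n},\qquad0<\epsilon<\min(c_*,|F_0|).$$

In Lemma 5.3, take $h^j_e=\sqrt n(c_*-F^n_e(t-))$ and $h^j_i=-\sqrt nF^n_i(t-)$. Stop at the earliest of $t_*$, $\theta_n$ and the first time that $\min_\alpha\Sigma^n_\alpha<\sigma$. The cost is $O(n^{3/2})$.

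By (8.1), with $\tilde{\mathbb P}$-probability tending to one, every $|\tilde W^j_\alpha|$ stays below $n^{-1/8}$ on $[0,t_*]$. On this event, up to and including the stopping time,

$$u^j_{e,t}=u^j_{e,0}+c_*\sqrt n\,t+o(1),\qquad u^j_{i,t}=u^j_{i,0}+o(1),$$

uniformly in $j$ and $t$. The third stopping rule is therefore not triggered. If the control lasts until $t_*$, then $F^n(t_*)=F_0+o(1)$. In either remaining case $\theta_n\le t_*$, and Lemma 5.3 gives the bound.

(ii) Fix a population $\alpha$. Put $q=\langle\tanh u_\alpha\rangle=-F^n_\alpha$, $s_j=\operatorname{sech}^2u^j_\alpha$ and $\Gamma=n^{-1}\sum_js_j$. Let $\lambda=an^{3/2}$, with $0<a\le1/2$.

A jump of neuron $j$ changes $\lambda q$ by $\pm as_j(1+O(n^{-1/2}))$. We use $e^y-1\le y+y^2$ for $|y|\le1$. We also use $|y|\operatorname{sech}^2y\le n^{1/4}\operatorname{sech}^2y+e^{-n^{1/4}}$, valid for all $y$ when $n$ is large. The generator $\mathcal L$ then satisfies

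$$e^{-\lambda q}\mathcal Le^{\lambda q}\le an^2\Gamma\big(-q+Ca+Cn^{-1/4}\big)+1.$$

Choose $a$ so that the bracket is negative for $q\ge\epsilon/4$ and large $n$. Then

$$\mathcal Le^{\lambda q}\le e^{\lambda q}+Cn^2e^{\lambda\epsilon/4}.$$

Since $q(0)\to0$, optional stopping for $e^{-t+\lambda q(t)}$ gives

$$\mathbb P\Big(\sup_{t\le T}q(t)\ge\epsilon/2\Big)\le e^T(1+Cn^2T)e^{-\lambda\epsilon/4}.$$

The same bound holds for $-q$. Summing over the two signs and the two populations completes the proof. ∎

## 6. Examples

**The network simulated in [9].** Here $\mathbf r_e(-\infty)=(\frac12,0)$ and $\mathbf r_e(+\infty)=(\frac32,1)$, while $\mathcal S$ joins $(\frac34,0)$ to $(\frac94,1)$. Hypothesis 3.3 therefore holds with $\nu=1$. Started on the balanced manifold, this network loses balance within time $\exp(Cn^{5/4})$ with high probability.

**Extremal networks.** Take

$$C_{\alpha\beta}=1,\qquad f_{ee}=2,\qquad f_{ei}=f_{ie}=f_{ii}=2+\phi,$$

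where $\phi=\tanh$ for $\nu=1$, and

$$\phi(z)=\operatorname{sign}(z)\big(1-(1+|z|)^{-\nu}\big)\qquad\text{for }0<\nu<1.$$

Hypotheses 3.3 and 3.4 both hold. Since $\phi$ is odd, $F(0,K)=0$ for every $K$. At these points $J_v$ has negative trace and positive determinant. Hypothesis 3.2 thus holds for almost every realization of independent centered Gaussian initial states with fixed positive variances.

The limiting equations of [9] reduce to $\bar v=0$ and $\dot K_\alpha=-2K_\alpha/\tau_\alpha+4$. Their solution never leaves $\mathcal U$. Nevertheless, for small $\epsilon$, Corollary 4.3 gives

$$\frac{\log\log\theta_n}{\log n}\longrightarrow1+\frac1{3+\nu}\quad\text{in probability}.$$

Every exponent in $[5/4,4/3)$ therefore occurs. By Theorem 4.1 with $\nu=0$, no monotone network satisfying Hypothesis 3.3(c) has an exponent above $4/3$.

## 7. Discussion and Conclusion

We have found the best possible strength of the balance assertion of [9], up to constants in the exponent. For nondegenerate networks with the usual sigmoidal rates, balance can survive for time $\exp(cn^{5/4})$ and cannot survive beyond $\exp(Cn^{5/4})$. The exponent depends on the tails of the firing rates, far outside the range that typical neurons visit.

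The results concern the imbalance $F^n$. We do not claim that the means and variances stay close to their limits for equally long times. Theorem 4.1 is optimal over its class of networks, but an individual network outside Hypothesis 3.4 may lose balance much sooner. We have not treated the degenerate saturation values excluded by Hypothesis 3.3(c).

It would be interesting to know whether $n^{-5/4}\log\theta_n$ converges for the $\tanh$ loop network. Our construction suggests that the limit would involve an optimization over the distribution of the few inhibitory neurons inside the gap.

## 8. Appendix: Bounds on Martingale Fluctuations

We use the continuous-time form of Freedman's inequality [4], [7, Lemma 2.1]. Let $M$ be a martingale with $M_0=0$ and jumps bounded by $J$. If its predictable quadratic variation on $[0,t]$ is at most $\mathcal V$, then

$$\mathbb P\Big(\sup_{s\le t}|M_s|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(\mathcal V+Jy)}\Big). \tag{8.1}$$

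If $dz=-\beta z\,dt+dM$ with $\beta>0$, then

$$z_t-e^{-\beta(t-s)}z_s=M_t-M_s-\beta\int_s^te^{-\beta(t-r)}(M_r-M_s)\,dr. \tag{8.2}$$

In any norm, the right side is at most twice the supremum of the norm of $M_r-M_s$ over $r\in[s,t]$.

**Lemma 8.1.** *There is $c>0$ such that, for large $n$, all $t\ge0$ and all $\Delta>0$:*

*(a) $\mathbb P(\max_j|x^j_{\alpha,t}|>L)\le2ne^{-cL^2}$;*

*(b) $\mathbb P(\langle|x_{\alpha,t}|\rangle>y)\le2^{n+1}e^{-cny^2}$ for $2\log n\le y\le\sqrt n$;*

*(c) $\mathbb P(\sup_{t\le s\le t+\Delta}\langle|W_{\alpha,s}-W_{\alpha,t}|\rangle>y)\le2^{n+1}e^{-cny^2/\Delta}$ for $0<y\le\sqrt n\,\Delta$.*

*Proof.* Write

$$x^j_{\alpha,t}=e^{-t/\tau_\alpha}u^j_{\alpha,0}+\int_0^te^{-(t-s)/\tau_\alpha}\,dW^j_{\alpha,s}.$$

Fix $t$ in the integrand. As a function of its upper limit, the integral is a martingale whose predictable quadratic variation is bounded uniformly in $t$. Now (8.1) gives (a).

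For (b) and (c), use $\langle|z|\rangle=\max\langle\varsigma z\rangle$, where $\varsigma$ ranges over the $2^n$ vectors of signs. For each $\varsigma$, the corresponding martingale has jumps $O(n^{-3/2})$. Its predictable quadratic variation is $O(1/n)$ in (b) and $O(\Delta/n)$ in (c). Apply (8.1) and a union bound. ∎

**Lemma 8.2.** *In the proof of Proposition 5.1, $\tilde{\mathbb P}(\mathcal G)\to1$ uniformly over the permitted initial states.*

*Proof.* By (8.1), the first condition defining $\mathcal G$ fails with probability at most $4n\exp(-c\log^2n)$.

For the second condition, divide $[0,T]$ into intervals of length $\delta_n/(4\lambda)$. Since $\lambda\le\sqrt n$, the probability that a given martingale moves more than $\delta_n/8$ from its starting value on a given interval is at most

$$2\exp(-c\delta_n\lambda)=2\exp(-cL^{1/12}).$$

There are polynomially many martingales and intervals. If none of these events occurs, summing increments gives

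$$|\tilde W^j_\alpha(t)-\tilde W^j_\alpha(s)|\le\tfrac12\lambda(t-s)+\tfrac38\delta_n$$

for all $\alpha$, $j$ and $s\le t\le T$. ∎
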